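# Identifying generic polynomial stochastic differential equation models with weak additive noise from one observed variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluctuations about a steady state carry information about parts of a biological system that are never measured. Moment methods for partially observed stochastic differential equation (SDE) models extract some of this information, but for non-linear models they do not say how many moments, or how much data, are required. In this work, we address both questions for generic models with polynomial drift of degree $d\ge2$ and weak, non-degenerate additive noise, observed at a stable equilibrium. In every dimension $n$, we prove that the leading-order multi-time cumulants of a single variable, up to order $d+2$, determine the model among all models of that dimension and degree, up to a linear change of the hidden variables. In particular, fourth-order moments are exhaustive for generic quadratic models, however many variables are hidden. At system size $\Omega$, moment matching is consistent on compact parameter sets once the observation time satisfies $T\gg\Omega^d$. For $n\ge2^d$, and for $n\ge3$ in the quadratic case, both results are optimal: leading-order cumulants up to order $d+1$ do not suffice, and no estimator is consistent when $T\ll\Omega^d$. In this range, hiding all variables but one costs exactly one power of the system size.

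## 1 Introduction

Experiments on biological networks typically follow one or two species, often while the system fluctuates about a steady state. A deterministic model predicts a constant signal in this regime, so any information about the dynamics must come from the noise. It is well established that fluctuations can reveal parameters that the mean does not [1, 2]. It is less clear how much of a large hidden network they reveal, and how long one must watch.

For ordinary differential equation (ODE) models, structural identifiability can be decided by differential algebra [3, 4]. For linear SDE models with additive noise, stochastic realisation theory describes the models that share an output spectrum [5]. Results for other stochastic models are more recent. They cover fully observed reaction networks [6], latent SDEs seen through an invertible map under several noise regimes [7], and classes of spatial processes [8]. Partially observed non-linear SDEs have commonly been studied through moment closure [9].

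Browning, Chappell, Rahkooy, Loman and Baker [10] removed the need for closure in a class of two-dimensional models, by eliminating the hidden moments recursively. They identify three remaining difficulties. Their elimination is not expected to scale beyond one hidden variable. It is not exhaustive, since a higher moment may always reveal another parameter combination. Finally, a parameter that is visible only in a high moment may be impossible to estimate in practice.

In this work, we address all three difficulties for generic polynomial models with weak additive noise. For drift of degree $d$, we show that moments of order $d+2$ of one variable identify the whole model globally, in any dimension. We then show that an observation time $T\gg\Omega^d$ suffices and that, when enough variables are hidden, no method can improve the exponent.

Several ingredients come from elsewhere. The description of weak noise by a Hamiltonian system and its tree expansion is classical [11, 12], and has been used for numerical inference with hidden variables [13]. The principle that the first informative moment sets the sample complexity is known for multi-reference alignment and other weak-signal models with independent samples [14, 15]. We pass from local to global identifiability by observing that indistinguishable generic models share a tangent space, an idea due to Connelly in rigidity theory [16]. Our contribution is to determine the order, to prove uniqueness at that order, and to prove a lower bound for continuously observed trajectories.

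We state the results in Section 2. In Section 3, we express the cumulants through a deterministic input-output system. Section 4 treats structural identifiability and Section 5 the observation time. We conclude with a discussion of limitations. Supporting estimates and the central rank computation are given in the Appendix.

## 2 Preliminaries

Fix $n\ge2$ and $d\ge2$. We consider

$$
\mathrm dz=f(z)\,\mathrm dt+\varepsilon S\,\mathrm dW,\qquad z=(x,y_2,\dots,y_n)^\top,\qquad \varepsilon=\Omega^{-1/2},\tag{1}
$$

where only $x=e_1^\top z$ is observed. The drift $f$ is a polynomial of degree at most $d$ with $f(0)=0$. All eigenvalues of $A=\nabla f(0)$ have negative real part, and $S=D^{1/2}$ with $D$ positive definite. We denote the set of such parameters $\theta=(f,D)$ by $\Theta$. Placing the equilibrium at the origin loses nothing, since our estimator uses only cumulants of order at least two, which are unchanged by translation. We write $P^{[r]}$ for the homogeneous part of degree $r$ of a polynomial $P$, and call a homogeneous polynomial a *form*.

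A polynomial SDE may explode, so statistical equilibrium requires a convention. We replace $f$ by $Az+\rho(z)(f(z)-Az)$, where $\rho(z)=\rho_0(z/\delta)$ and $\rho_0$ is smooth, compactly supported and equal to one near the origin. We take $\delta$ small enough that this drift is uniformly contractive in a norm adapted to $A$. One cutoff serves for any compact set of parameters, and models that we compare at positive $\varepsilon$ share a cutoff. Throughout, $z$ is the stationary solution of the localised equation. Our results hold for every such cutoff.

**Definition 2.1.** Two models are *equivalent* if they are related by an invertible linear change of variables that preserves $x$. A model is *canonical* if $e_i^\top A=e_{i+1}^\top$ for all $i<n$.

Every model with $(e_1^\top,A)$ observable is equivalent to exactly one canonical model.

**Definition 2.2.** For $r\ge2$, the *leading cumulant* of order $r$ is

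$$
\kappa_r(t_1,\dots,t_r)=\lim_{\varepsilon\to0}\varepsilon^{2-2r}\operatorname{cum}\big(x(t_1),\dots,x(t_r)\big).
$$

A model is *minimal* if $\kappa_2(t,0)$ is, for $t>0$, a combination of $n$ distinct exponentials with non-zero coefficients.

These limits exist and do not depend on the cutoff (Lemma 3.1). In particular,

$$
\kappa_2(t,0)=e_1^\top \mathrm e^{A|t|}\Sigma e_1,\qquad\text{where}\quad A\Sigma+\Sigma A^\top+D=0 .\tag{2}
$$

A property is *generic* if it holds outside a proper algebraic subset of the parameter space. Minimality is generic.

**Theorem 2.3.** *For every $n\ge2$ and $d\ge2$, a generic $\theta\in\Theta$ has the following properties.*

*(a) Every $\theta^*\in\Theta$ with the same leading cumulants $\kappa_2,\dots,\kappa_{d+2}$ as $\theta$ is equivalent to $\theta$.*

*For (b) and (c), put $\theta$ in canonical form, and let $\Theta_0\subset\Theta$ be a compact set of canonical models that contains it.*

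*(b) For all sufficiently small $\varepsilon>0$, no other model in $\Theta_0$ has the same exact multi-time moments of $x$ up to order $d+2$.*

*(c) An estimator that uses only $\Theta_0$, $\Omega$ and the sample moments of $x$ on $[0,T]$ up to order $d+2$ converges in probability to $\theta$ whenever $\Omega\to\infty$ and $T/\Omega^d\to\infty$.*

Part (b) gives structural identifiability within $\Theta_0$ in the distributional sense of [10]. The converse result allows the first $m$ variables to be observed jointly. Set

$$
M(n,d,m)=n\binom{n+d-1}{d}-m\sum_{\substack{0\le j\le d\\ j\equiv d\ (\mathrm{mod}\ 2)}}\binom{2n-m-1+j}{j}.
$$

The sum is at most $\binom{2n+d-1}{d}<2^d\binom{n+d-1}{d}$. Hence $M>0$ whenever $n\ge2^dm$. Direct evaluation also gives $M(n,2,1)>0$ for $n\ge3$.

**Theorem 2.4.** *Let $\theta=(f,D)\in\Theta$ be minimal, let $1\le m<n$, and suppose that $M(n,d,m)>0$. There is a vector space of homogeneous vector fields of degree $d$, of dimension at least $M(n,d,m)$, with the following property. For every non-zero $g$ in this space, the model $\theta^*=(f+g,D)$ is not equivalent to $\theta$ but has the same $\kappa_2,\dots,\kappa_{d+1}$. Moreover, the laws of the paths of the first $m$ variables on $[0,T]$ satisfy*

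$$
\big\|\mathbb P_\theta-\mathbb P_{\theta^*}\big\|_{\mathrm{TV}}\le C\sqrt{\frac{1+T}{\Omega^{d}}},\tag{3}
$$

*with $C$ independent of $T>0$ and $\Omega\ge1$. In particular, no estimator is consistent at both models if $\Omega\to\infty$ and $T/\Omega^d\to0$.*

## 3 A deterministic input-output system

### 3.1 Cumulants as responses

We identify a model with its Hamiltonian

$$
H(z,p)=p\cdot f(z)+\tfrac12p^\top Dp,\qquad p\in\mathbb R^n .
$$

Let $\mathcal C$ be the vector space of all such functions with $\deg f\le d$, $f(0)=0$ and $D$ symmetric. In algebraic statements we allow complex coefficients. For an input $u\in C_c^\infty(\mathbb R)$, consider

$$
\dot z=\nabla_pH,\qquad \dot p=-\nabla_zH-u(t)e_1,\qquad (z,p)\to0\ \text{ as }t\to\pm\infty .\tag{4}
$$

The linearisation has no imaginary eigenvalues. Hence (4) has a unique formal solution $\zeta[u]=(z,p)=\sum_{r\ge1}\zeta^{(r)}$, where $\zeta^{(r)}$ is homogeneous of degree $r$ in $u$ and decays exponentially. The term $\zeta^{(r)}$ depends only on $H^{[2]},\dots,H^{[r+1]}$. We write $O(u^k)$ for a series whose terms of degree less than $k$ vanish for every input.

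**Lemma 3.1.** *The function $\varepsilon^{2-2r}\operatorname{cum}(x(t_1),\dots,x(t_r))$ extends smoothly in $(\varepsilon,\theta)$ to $\varepsilon=0$. Its value there satisfies*

$$
x^{(r-1)}(t)=\frac1{(r-1)!}\int\kappa_r(t,t_2,\dots,t_r)\,u(t_2)\cdots u(t_r)\,\mathrm dt_2\cdots\mathrm dt_r .\tag{5}
$$

This is the classical tree expansion, and we include a proof in Appendix A.1. Knowing $\kappa_2,\dots,\kappa_{d+2}$ is therefore the same as knowing $x[u]$ modulo $O(u^{d+2})$.

The solution of (4) is a stationary point of $\int(H+ux-p\cdot\dot z)\,\mathrm dt$. Let $\mathcal W[u]$ be the stationary value. When $u$ or $H$ is varied, the resulting change in $\zeta$ does not contribute to first order. Rescaling $u$, and varying $H$ in a direction $\delta H$, give respectively

$$
\mathcal W^{(r)}=\frac1r\int u\,x^{(r-1)}\,\mathrm dt=\frac1{r!}\int\kappa_r\,u^{\otimes r},\qquad\quad \delta\mathcal W=\int\delta H(\zeta[u])\,\mathrm dt .\tag{6}
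$$

The formal solution and these variational identities remain valid when arbitrary polynomial terms of degree at least three are added to $H$. In particular, if two Hamiltonians first differ by a form $E$ of degree $r+1\ge3$, then their functionals $\mathcal W$ differ by

$$
\int E(\zeta^{(1)})\,\mathrm dt+O(u^{r+2}).\tag{7}
$$

### 3.2 Perturbations that leave the output unchanged

Let $\mathcal H=\nabla_pH\cdot\nabla_z-\nabla_zH\cdot\nabla_p$, and let

$$
\mathcal H_0=(Az+Dp)\cdot\nabla_z-(A^\top p)\cdot\nabla_p
$$

be its linear part. We call a polynomial *admissible* if it is independent of $p_1$ and vanishes at $p=0$. The input enters (4) only through $\dot p_1$. For admissible $G$, the function $(\mathcal HG)(\zeta[u])$ is therefore the time derivative of $G(\zeta[u])$, and integrates to zero. The next lemma is a converse.

**Lemma 3.2.** *Let $\theta$ be minimal.*

*(i) The operator $\mathcal H_0$ is injective on admissible forms.*

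*(ii) Let $P$ be a form of degree $r\ge2$ that vanishes at $p=0$. If $\int P(\zeta^{(1)})\,\mathrm dt=0$ for all $u$, then $P=\mathcal H_0G$ for an admissible form $G$ of degree $r$.*

*(iii) Let $P$ be a polynomial that vanishes at $p=0$ and has no terms of degree less than two. If $\int P(\zeta[u])\,\mathrm dt=O(u^{R+1})$, then $P$ agrees through degree $R$ with $\mathcal HG$, for an admissible $G$ whose terms have degrees between $2$ and $R$.*

*Proof.* Let $v(s)\in\mathbb C^{2n}$ be the transfer function from $u$ to $\zeta^{(1)}$, and let $\chi(s)$ be the characteristic polynomial of the linearisation of (4). By (2), (5) and minimality, the $x$-component of $v$ has $2n$ distinct poles. The linearised system is therefore controllable, so the components of $\chi v$ form a basis of the polynomials of degree at most $2n-1$. Since $v(s)=-(0,e_1)/s+O(s^{-2})$ at infinity, the components other than $p_1$ span the polynomials of degree at most $2n-2$.

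For a form $P$ of degree $r$ with symmetric polarisation $\tilde P$, put

$$
\hat P(s_1,\dots,s_r)=\tilde P\big(v(s_1),\dots,v(s_r)\big)\prod_{a=1}^r\chi(s_a).
$$

This is an isomorphism onto the symmetric polynomials of degree at most $2n-1$ in each variable. Forms $G$ that are independent of $p_1$ correspond to degree at most $2n-2$ in each variable. For these forms,

$$
\widehat{\mathcal H_0G}=(s_1+\dots+s_r)\hat G,
$$

which proves (i).

In (ii), Fourier transformation shows that $\hat P$ vanishes on $s_1+\dots+s_r=0$. Dividing by this linear factor gives a form $G$, independent of $p_1$, with $P=\mathcal H_0G$. At $p=0$ we obtain $Az\cdot\nabla_zG(z,0)=0$. The eigenvalues of $Az\cdot\nabla_z$ on forms of degree $r$ have negative real part, so $G(z,0)=0$.

For (iii), apply (ii) to the lowest-degree part of $P$, subtract the resulting $\mathcal HG$, and repeat. Each polynomial that we subtract vanishes at $p=0$ and has zero integral. ∎

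## 4 Structural identifiability

### 4.1 Infinitesimal perturbations

Let $B$ be a matrix with zero first row. The form $p\cdot Bz$ is admissible, and

$$
\mathcal H(p\cdot Bz)=p\cdot\big(Bf-(\nabla f)Bz\big)+p^\top BDp\tag{8}
$$

belongs to $\mathcal C$. It describes an infinitesimal linear change of the hidden variables. For a generic model, these are the only perturbations that are invisible through order $d+2$. The global argument needs a stronger statement, in which one further term is allowed.

**Proposition 4.1.** *For generic $\theta$, the following holds. Let $\delta H\in\mathcal C$, and let $K$ be an admissible form of degree $d$. If*

$$
\int(\delta H+x^2K)(\zeta[u])\,\mathrm dt=O(u^{d+3}),
$$

*then $K=0$ and $\delta H$ has the form (8).*

*Proof.* By Lemma 3.2(iii), there is an admissible $G$, with terms of degrees $2,\dots,d+2$, such that

$$
\mathcal HG=\delta H+x^2K\qquad\text{through degree }d+2.\tag{9}
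$$

The terms of $G$ that are bilinear in $z$ and $p$ have the form $p\cdot Bz$. We remove them from $G$ and subtract (8) from $\delta H$. Lemma A.1 shows that, for generic $\theta$, the resulting linear system has only the zero solution. ∎

### 4.2 Global identifiability

We now prove Theorem 2.3(a). The idea is to perturb two indistinguishable models by the same power of the observed variable, and to compare the responses.

**The shared tangent space.** The frequency-domain kernels of $x^{(1)},\dots,x^{(d+1)}$ are rational in the frequencies and in $\theta$. For $\theta\in\Theta$, they are regular at imaginary frequencies. Let $\Phi(\theta)$ record their values on a finite grid of imaginary frequencies. The kernels and their first $\theta$-derivatives have bounded degree, so we may choose the grid large enough that two such functions agreeing on it are identical.

The map $\Phi$ is rational. Let $\mathcal V$ be the Zariski closure of its image. For generic $\theta$, the point $\Phi(\theta)$ is a smooth point of $\mathcal V$, and the image of $\mathrm d\Phi_\theta$ is the whole tangent space there.

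Now let $\theta^*\in\Theta$ have the same $\kappa_2,\dots,\kappa_{d+2}$ as $\theta$, and mark its quantities with a star. Then $\Phi(\theta^*)=\Phi(\theta)$, so the image of $\mathrm d\Phi_{\theta^*}$ lies in that of $\mathrm d\Phi_\theta$. By (6), for every $\delta H^*\in\mathcal C$ there is a $\delta H\in\mathcal C$ such that

$$
\int\delta H^*(\zeta^*[u])\,\mathrm dt=\int\delta H(\zeta[u])\,\mathrm dt+O(u^{d+3}).\tag{10}
$$

No genericity of $\theta^*$ is assumed.

**The linear part.** Since $\theta$ is minimal and $\kappa_2^*=\kappa_2$, the pairs $(e_1^\top,A)$ and $(e_1^\top,A^*)$ are observable and have the same characteristic polynomial. Replacing $\theta^*$ by an equivalent model, we may assume that $A^*=A$. By (2) and observability, the symmetric matrix $\Gamma=\Sigma^*-\Sigma$ satisfies $\Gamma e_1=0$. Define

$$
\bar H(z,p)=H^*(z+\Gamma p,p).
$$

The Lyapunov equations give $\bar H^{[2]}=H^{[2]}$. The solution of (4) for $\bar H$ is $(z^*-\Gamma p^*,p^*)$. It has the same components $x^*[u]$ and $p^*[u]$ as the solution for $H^*$.

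**The non-linear part.** Let $2\le r\le d$, and suppose that $\bar H$ and $H$ agree through degree $r$. Put $E=\bar H^{[r+1]}-H^{[r+1]}$. We claim that

$$
\nabla_zE=0.\tag{11}
$$

The two models have the same $\kappa_{r+1}$. By (6), (7) and Lemma 3.2(ii), $E=\mathcal H_0G$ for an admissible form $G$ of degree $r+1$. The components $K_l$ of the vector $\mathbf K=-\nabla_zG$ are admissible forms of degree $r$, and differentiation gives

$$
\mathcal H_0\mathbf K=-A^\top\mathbf K-\nabla_zE.\tag{12}
$$

The responses of $\bar H$ and $H$ agree through order $r-1$. The difference $\Delta=p^{*(r)}-p^{(r)}$ is thus the decaying solution of

$$
\dot\Delta=-A^\top\Delta-\nabla_zE(\zeta^{(1)}).
$$

By (12) and uniqueness, $\Delta=\mathbf K(\zeta^{(1)})$.

Put $e=d+2-r$, so that $2\le e\le d$ and $p_lx^e\in\mathcal C$ for every $l$. Since $x^*[u]=x[u]+O(u^{d+2})$,

$$
\int p_l^*\,(x^*)^e\,\mathrm dt=\int\big(p_lx^e+x^eK_l\big)(\zeta[u])\,\mathrm dt+O(u^{d+3}).
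$$

Applying (10) with $\delta H^*=p_lx^e$, we obtain a $\delta H\in\mathcal C$ for which

$$
\int\Big(p_lx^e-\delta H+x^2\cdot x^{e-2}K_l\Big)(\zeta[u])\,\mathrm dt=O(u^{d+3}).
$$

The form $x^{e-2}K_l$ is admissible and has degree $d$. Proposition 4.1 gives $K_l=0$ for every $l$, and (11) follows from (12).

We apply the claim first with $r=2$, where

$$
E=p\cdot f^{*[2]}(z+\Gamma p)-p\cdot f^{[2]}(z).
$$

By (11), the terms that are linear in $p$ vanish, so $f^{*[2]}=f^{[2]}$. The terms that are quadratic in $p$ then give

$$
p\cdot\nabla f^{[2]}(z)\,\Gamma p=0\qquad\text{for all }z,p.
$$

For generic $f^{[2]}$, this linear equation forces $\Gamma=0$, because it does so for the example $f_i^{[2]}=z_i^2$. Hence $D^*=D$ and $\bar H=H^*$.

For $r=3,\dots,d$ in turn, we have $E=p\cdot(f^{*[r]}-f^{[r]})(z)$, and (11) gives $f^{*[r]}=f^{[r]}$. Therefore $\theta^*=\theta$, which proves Theorem 2.3(a). ∎

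### 4.3 Identifiability at a fixed noise level

The conclusion of Theorem 2.3(a), and that of Proposition 4.1 with $K=0$, are invariant under equivalence. They therefore hold for the canonical form of a generic model.

Suppose that Theorem 2.3(b) fails. Then there are $\varepsilon_k\to0$ and $\theta_k\in\Theta_0\setminus\{\theta\}$ such that, at noise level $\varepsilon_k$, the models $\theta_k$ and $\theta$ have the same cumulants through order $d+2$. By compactness, Lemma 3.1 and part (a), $\theta_k\to\theta$.

Along a subsequence, $(\theta_k-\theta)/|\theta_k-\theta|$ converges to a non-zero direction $\delta H$ that is tangent to the canonical models. The smoothness in Lemma 3.1 shows that the derivatives of $\kappa_2,\dots,\kappa_{d+2}$ in this direction vanish. By (6) and Proposition 4.1, $\delta H$ has the form (8), so $\delta A=BA-AB$.

Tangency means that $e_i^\top\delta A=0$ for $i<n$, that is, $e_{i+1}^\top B=e_i^\top BA$. Since the first row of $B$ is zero, $B=0$. This contradicts $\delta H\ne0$ and proves Theorem 2.3(b). ∎

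## 5 Practical identifiability

The rescaled process $Z=z/\varepsilon$ solves

$$
\mathrm dZ=b(Z)\,\mathrm dt+S\,\mathrm dW,\qquad b(Z)=AZ+\rho(\varepsilon Z)\sum_{j=2}^d\varepsilon^{j-1}f^{[j]}(Z).\tag{13}
$$

We use the standard estimates (E1)–(E3) for this equation, which are stated in Appendix A.1.

### 5.1 Moment matching

Choose a countable dense set of time tuples for each order $r=2,\dots,d+2$, and enumerate the corresponding values of the leading cumulants as $c_1(\theta),c_2(\theta),\dots$. Estimate $c_i$ by $\hat c_i$, defined as $\varepsilon^{2-r}$ times the corresponding sample cumulant of $x/\varepsilon$. Set $\hat c_i=0$ if the tuple spans more than $T/2$. By (E2) and Lemma 3.1, for each fixed $i$,

$$
\hat c_i-c_i(\theta)=O_{\mathbb P}\big(\varepsilon^{2-r}T^{-1/2}\big)+O(\varepsilon).
$$

Since $r\le d+2$, this tends to zero in probability when $\varepsilon\to0$ and $T\varepsilon^{2d}\to\infty$.

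Let $\hat\theta$ be a measurable minimiser over $\vartheta\in\Theta_0$ of

$$
\sum_i2^{-i}\min\{1,|\hat c_i-c_i(\vartheta)|\}.
$$

This criterion converges in probability, uniformly in $\vartheta$, to a continuous function. By Theorem 2.3(a), the only zero of the limit is $\theta$. Compactness gives $\hat\theta\to\theta$, which proves Theorem 2.3(c). ∎

### 5.2 Models that no method can distinguish sooner

We now prove Theorem 2.4. In this subsection, $x$ denotes the first $m$ coordinates and $y$ the remaining ones. Let $L$ be the generator of (13), and let $L_0$ be its value at $\varepsilon=0$.

**Construction of the perturbation.** Define two spaces of differential operators:

$$
\begin{aligned}
\mathcal D_0&=\operatorname{span}\{Z^\beta\partial_y^\alpha:\ \alpha\ne0,\ |\alpha|+|\beta|\in\{d+1,d-1,\dots\}\},\\
\mathcal D_1&=\operatorname{span}\{Z^\beta\partial_y^\alpha\partial_{x_i}:\ i\le m,\ |\alpha|+|\beta|\in\{d,d-2,\dots\}\}.
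\end{aligned}
$$

The map $\mathsf G\mapsto[L_0,\mathsf G]$ sends $\mathcal D_0$ into $\mathcal D_0\oplus\mathcal D_1$. Indeed, the commutator annihilates constants, has order at most one in $\partial_x$, and preserves the total degree of each term or lowers it by two.

On terms of top total degree, with derivatives replaced by $p$, this map acts as $\mathcal H_0$. It is therefore injective by Lemma 3.2(i), and its image has codimension $\dim\mathcal D_1$. This dimension is the quantity subtracted in the definition of $M(n,d,m)$.

The operators $g\cdot\nabla$, with $g$ homogeneous of degree $d$, form a subspace of $\mathcal D_0\oplus\mathcal D_1$ of dimension $n\binom{n+d-1}{d}$. Consequently, the fields $g$ for which

$$
g\cdot\nabla=[L_0,\mathsf G]\qquad\text{for some }\mathsf G\in\mathcal D_0\tag{14}
$$

form a space of dimension at least $M(n,d,m)$.

Fix such a $g\ne0$. The top-degree part of (14) says that $p\cdot g=\mathcal H_0G$ for an admissible form $G$. By (6) and (7), the models $(f,D)$ and $(f+g,D)$ have the same $\kappa_2,\dots,\kappa_{d+1}$. They are not equivalent, because observability forces a linear map that preserves both $A$ and the first coordinate to be the identity.

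**An energy estimate.** Consider the models $(f+\sigma g,D)$ for $\sigma\in[0,1]$, and a statistic

$$
F=\varphi\big(x(t_1),\dots,x(t_N)\big),\qquad 0\le t_1<\dots<t_N\le T,
$$

where $\varphi$ is smooth with bounded derivatives and $|\varphi|\le1$. The constants below are independent of $\sigma$, $\varepsilon$, $T$ and $F$.

Write $\mathbb E[F\mid\mathcal F_t]=V_t(Z_t)$, where $\mathcal F_t$ is the history of the full process. The function $V_t$ also depends on the observations already made, and we hold these fixed when differentiating. Between observation times, $(\partial_t+L)V=0$. At an observation time, the value of $x$ is recorded, and this operation commutes with derivatives in $y$. Hence $U_t^\alpha=\partial_y^\alpha V_t(Z_t)$ is continuous in $t$, and

$$
\mathrm dU^\alpha_t=[L,\partial_y^\alpha]V_t(Z_t)\,\mathrm dt+\nabla\partial_y^\alpha V_t(Z_t)\cdot S\,\mathrm dW .
$$

We claim that

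$$
I_\alpha:=\int_{-\infty}^T\mathbb E\,\big|\nabla\partial_y^\alpha V_t(Z_t)\big|^2\,\mathrm dt\le C_\alpha .\tag{15}
$$

For $\alpha=0$, this follows from the Itô isometry and $\operatorname{Var}F\le1$. For $\alpha\ne0$, the process $U^\alpha$ vanishes at $t=T$ and, by (E3), as $t\to-\infty$. Itô's formula for $(U^\alpha)^2$ therefore gives

$$
\int_{-\infty}^T\mathbb E\,\big|S^\top\nabla\partial_y^\alpha V_t\big|^2\,\mathrm dt=-2\int_{-\infty}^T\mathbb E\big[U_t^\alpha\,[L,\partial_y^\alpha]V_t\big]\,\mathrm dt .
$$

Both factors on the right are combinations, with bounded coefficients, of components of $\nabla\partial_y^\beta V_t$ with $|\beta|<|\alpha|$. Thus $I_\alpha\le C\sum_{|\beta|<|\alpha|}I_\beta$, and (15) follows by induction.

**Cancellation of the leading response.** Variation of constants for $\partial_\sigma Z$ gives

$$
\partial_\sigma\mathbb E F=\varepsilon^{d-1}\int_{-\infty}^T\mathbb E\big[\rho(\varepsilon Z_t)\,g(Z_t)\cdot\nabla V_t(Z_t)\big]\,\mathrm dt .\tag{16}
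$$

The operator $\mathsf G$ contains only derivatives in $y$ and has no zeroth-order term. Hence $\mathsf GV_t(Z_t)$ is continuous, and its expectation vanishes at both ends of the time interval. By Itô's formula,

$$
\int_{-\infty}^T\mathbb E\big[[L,\mathsf G]V_t(Z_t)\big]\,\mathrm dt=0 .
$$

We subtract $\varepsilon^{d-1}$ times this identity from (16) and use (14). This yields

$$
\partial_\sigma\mathbb EF=\varepsilon^{d-1}\int_{-\infty}^T\mathbb E\big[\mathsf RV_t(Z_t)\big]\,\mathrm dt,\qquad
\mathsf R=\big(\rho(\varepsilon Z)-1\big)g\cdot\nabla-\big[(b-AZ)\cdot\nabla,\mathsf G\big].
$$

By (13), the operator $\mathsf R$ is a combination of components of $\nabla\partial_y^\alpha$, with $|\alpha|\le d$, whose coefficients are bounded by $C\varepsilon(1+|Z|)^C$.

On $[-1,T]$, the Cauchy–Schwarz inequality, (E1) and (15) bound the integral by $C\varepsilon\sqrt{1+T}$. On $(-\infty,-1]$, estimate (E3) bounds it by $C\varepsilon$. Therefore

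$$
|\partial_\sigma\mathbb EF|\le C\varepsilon^d\sqrt{1+T}.
$$

Integrating over $\sigma$ and taking the supremum over $F$ gives (3), since smooth cylinder functions determine the total variation distance. ∎

### 5.3 Comparison with full observation

When all variables are observed, the corresponding threshold is $\Omega^{d-1}$. The quadratic variation gives $D$. To estimate $f$, regress $\mathrm dZ$ on the monomials in $Z$ of degree at most $d$. By (E1) and (E2), the Gram matrix converges to the positive definite Gram matrix of a Gaussian law, while the cutoff contributes an error smaller than any power of $\varepsilon$. Up to this error, the coefficients $\varepsilon^{j-1}f^{[j]}$ are estimated to within $O_{\mathbb P}(T^{-1/2})$. Hence $T\gg\Omega^{d-1}$ suffices.

Conversely, (16) and the case $\alpha=0$ of (15) hold for statistics of the full path and for every homogeneous $g$ of degree $d$. They bound the total variation distance by $C\varepsilon^{d-1}\sqrt{1+T}$, so $T\ll\Omega^{d-1}$ does not suffice.

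## 6 Discussion

For generic polynomial models with weak additive noise, the search through ever higher moments has a definite end. Order $d+2$ is exhaustive, independently of the number of hidden variables. Our argument uses moments taken at several times and never eliminates the hidden moments, which is why it is not limited to the near-linear, two-dimensional setting of [10].

The proof also shows how non-linearity improves identifiability. The spectrum leaves undetermined a symmetric matrix $\Gamma$ with $\Gamma e_1=0$. For $n=2$, this is the ambiguity in the two-state Ornstein–Uhlenbeck model of [10] that remains after changes of the hidden variable are removed. A generic quadratic term removes it in every dimension.

The practical message is more cautious. For fixed $d$ and $m$, the ratio of $M(n,d,m)$ to the total number of parameters tends to one as $n\to\infty$. In a large model, therefore, almost all degrees of freedom remain invisible while $T\ll\Omega^d$. This limit applies to exact likelihood methods as well as to moments, and to every sampling schedule. For quadratic drift, observing a quarter of the species gives the same exponent as observing one.

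Our results have several limitations. Genericity refers to the full family of polynomial drifts, so a sparse mechanistic model may be exceptional. Linear models are one example. We assume that the dimension and degree are known, and we do not control how the constants grow with $n$. When $M(n,d,1)\le0$, Theorem 2.3 still holds, but we have not shown that it is optimal. Finally, the noise is additive. Chemical Langevin equations and jump processes also have weak-noise Hamiltonians, and determining the corresponding order for them is a natural next step.

## A Appendix

### A.1 Weak-noise estimates and proof of Lemma 3.1

The $Z$-derivatives of positive order of the drift in (13) are bounded uniformly for $\varepsilon\le1$. By contractivity, the Jacobian of the flow satisfies $\|J_{s,t}\|\le C\mathrm e^{-\gamma(t-s)}$ for some $\gamma>0$. The following standard consequences hold uniformly in $\varepsilon$ and on compact parameter sets.

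**(E1)** The stationary solution has bounded moments of all orders. It is smooth in $(\varepsilon,\theta)$ in every $L^q$ with $q<\infty$, including at $\varepsilon=0$. Indeed, each parameter derivative solves a linear equation with propagator $J$, forced by additive noise and by a polynomially bounded function of $Z$ and the lower derivatives.

**(E2)** For fixed lags, the time average over $[0,T]$ of a product of coordinates of $Z$ has variance $O(1/T)$. This follows from the Gaussian Poincaré inequality, since the derivative of $Z_t$ with respect to the noise at time $s<t$ is $J_{s,t}S$.

**(E3)** The transition semigroup satisfies $\|\nabla^kP_t\varphi\|_\infty\le C_k\mathrm e^{-\gamma t}\|\varphi\|_\infty$ for $k\ge1$ and $t\ge1$. At $t=1$, this is the Bismut–Elworthy–Li smoothing estimate for non-degenerate noise [17, Chapter 1], whose constant depends only on $D$ and on the derivative bounds for $b$. For $t>1$, it follows because all derivatives of the flow decay at rate $\gamma$.

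*Proof of Lemma 3.1.* Regard the solution of $\dot z=f(z)+Sw$ that vanishes in the distant past as a formal power series in $w$. By (E1), substituting $w=\varepsilon\dot W$ gives the Taylor expansion of the stationary process in $\varepsilon$. Each term is an absolutely convergent integral of products of the stationary Ornstein–Uhlenbeck process, and is independent of the cutoff.

By Wick's formula, a joint cumulant of $x(t_1),\dots,x(t_r)$ is a sum over pairings of noise factors that connect these $r$ vertices. Each pair contributes $\varepsilon^2$. At least $r-1$ pairs are needed, with equality exactly for trees. Together with (E1), this proves the smooth extension.

It follows that $\kappa_r$ is a sum over labelled trees. A vertex of valence $k$ carries the $k$th derivative of $x(t_a)$ with respect to $w$ at $w=0$, and each edge is an $L^2$ contraction. Root each tree at $x(t)$ and integrate the other vertices against $u$. Removing the root leaves an unordered collection of rooted trees. Hence the sum over $r$ of the right-hand side of (5) is $x(t)$ evaluated at the formal solution of

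$$
w=\nabla_w\int ux\,\mathrm dt .
$$

This gradient is $S^\top p$, where $p$ solves the adjoint equation $\dot p=-\nabla f(z)^\top p-ue_1$ and vanishes in the distant future. Substituting $w=S^\top p$ gives (4). ∎

### A.2 The rank computation

**Lemma A.1.** *For generic $\theta$, equation (9) has only the zero solution among triples $(G,\delta H,K)$ of the following kind: $\delta H\in\mathcal C$; $K$ is an admissible form of degree $d$; and $G$ is admissible, has terms of degrees $2,\dots,d+2$, and has no terms bilinear in $z$ and $p$.*

We refer to the last condition as the *normalisation*.

*Proof.* Equation (9) is a finite linear system whose coefficients are polynomial in $\theta$. It is enough to find one parameter value at which it has only the zero solution. Take

$$
f_1=-\lambda_1x+\tau\sum_{j\ge2}\big(y_j+\tfrac12\eta y_j^2\big),\qquad f_j=h_j(y_j)\quad(j\ge2),\qquad D=\operatorname{diag}(\tau,1,\dots,1),
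$$

where $h_j(y)=-\lambda_jy+\cdots$ is a polynomial of degree at most $d$ with no constant term. Put $\pi=\tau p_1$. For $\tau\neq0$, this rescaling preserves $\mathcal C$. From now on, $p$ denotes $(p_2,\dots,p_n)$. On admissible polynomials,

$$
\mathcal H=\mathcal L+\pi\Big(Y-\eta\sum_jy_j\partial_{p_j}\Big)+\tau\sum_j\big(y_j+\tfrac12\eta y_j^2\big)\partial_x,
$$

where

$$
\mathcal L=-\lambda_1x\partial_x+\sum_j\Big[(h_j+p_j)\partial_{y_j}-h_j'p_j\partial_{p_j}\Big],\qquad Y=\partial_x-\sum_j\partial_{p_j}.
$$

The rescaled system is polynomial in $\tau$, so it suffices to treat $\tau=0$. The $\pi^2$ term of $\delta H$ then vanishes, and the coefficients of $\pi^0$ and $\pi^1$ in (9) give

$$
\mathcal LG=p\cdot g(z)+Q(p)+x^2K\qquad\text{through degree }d+2,\tag{A1}
$$

$$
YG-\eta\sum_jy_j\partial_{p_j}G=\phi(z)+\psi\cdot p\qquad\text{through degree }d+1.\tag{A2}
$$

Here $g$ and $\phi$ have degree at most $d$, $Q$ is a quadratic form, and $\psi$ is a constant vector.

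We first solve the system with (A2) replaced by

$$
YG=\phi(z)+\sum_j\big[(\psi_j+\mu_jy_j)p_j+\omega_j(y_j)\big],\tag{A3}
$$

where the constants $\mu_j$ and the polynomials $\omega_j$ are arbitrary. We show that, for generic $\lambda_1$ and $h_j$, equations (A1) and (A3) imply

$$
K=0,\qquad\mu=0,\qquad G=\sum_jc_j\Big[p_j(h_j+\lambda_jy_j)+\tfrac12p_j^2\Big]\tag{A4}
$$

for some constants $c_j$.

**Step 1: $K=0$.** The commutator

$$
Y'=[Y,\mathcal L]=-\lambda_1\partial_x-\sum_j\big(\partial_{y_j}-h_j'\partial_{p_j}\big)
$$

commutes with $Y$. Hence $Y^2\mathcal LG=\mathcal LY^2G+2Y'YG$.

By (A3), $Y^2G=\partial_x\phi-\sum_j(\psi_j+\mu_jy_j)$ depends only on $z$ and has degree at most $d-1$. The $p$-dependent part of $\mathcal LY^2G$ therefore has degree at most $d-1$. So does the $p$-dependent part of $Y'YG$, which is $-\sum_j\mu_jp_j$.

Apply $Y^2$ to (A1) and take the terms of degree $d$. We find that $Y^2(x^2K)$ is independent of $p$. If $K\ne0$, its part $K_{\rm top}$ of highest degree in $p$ has positive degree in $p$, so $\partial_x^2(x^2K_{\rm top})=0$. This is impossible, and thus $K=0$.

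**Step 2: $G$ has no mixed terms.** The *support* of a monomial is the set of $j\ge2$ for which it contains $y_j$ or $p_j$. Call a monomial *pure* if it involves only one pair $(y_j,p_j)$ and not $x$. Call it *mixed* otherwise. Every monomial of $G$ has non-empty support.

For non-empty $J\subseteq\{2,\dots,n\}$, let $\Pi_J$ be the projection onto the mixed monomials with support $J$. The operator $\mathcal L$ commutes with $\Pi_J$, and $Y$ never enlarges a support. If $J$ is maximal with $G_J=\Pi_JG\ne0$, then (A1) and (A3) imply:

* (i) $\mathcal LG_J$ has the form $p\cdot g+Q(p)$ through degree $d+2$, with $\deg g\le d$;
* (ii) $\Pi_JYG_J$ is independent of $p$.

For each $J$, these conditions form a linear system for the admissible, normalised polynomial $G_J$. There are finitely many $J$, so it suffices to exhibit, separately for each $J$, parameter values for which the only solution is zero.

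Fix $j\in J$. Take $\lambda_1,\dots,\lambda_n$ rationally independent, and set $h_i=-\lambda_iy_i$ for $i\ne j$. Write $y=y_j$ and $h=h_j$. Choose $h$ so that its coefficients of degrees $2,\dots,d$, and those of $hh'$ of degrees $2,\dots,d+1$, are all non-zero. This is possible because $d+1\le2d-1$.

Let $\mathcal L_0$ be the part of $\mathcal L$ that acts on the variables other than $(y,p_j)$. It preserves the degree in those variables and preserves vanishing at $p=0$. Its eigenvalues are integer combinations of the $\lambda_i$ with $i\ne j$.

Suppose that $G_J\ne0$. Let $U\ne0$ be its part of highest degree $e\ge1$ in the variables other than $(y,p_j)$, and put $N=d+1-e$. As a polynomial in $(y,p_j)$, $U$ has degree at most $N+1$ and no constant term.

By (ii), $\partial_{p_j}U$ is independent of $p_j$. By (i), the coefficient of $p_j^2$ in $\mathcal LU$ vanishes, so $\partial_{p_j}U$ is also independent of $y$. Therefore

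$$
U=a\,p_j+k(y),\qquad k(0)=0,
$$

where $a$ and the coefficients of $k$ are forms of degree $e$ in the other variables. By admissibility, the coefficients of $k$ vanish at $p=0$. We have $\mathcal LU=p_jP+R$, where

$$
P=k'+(\mathcal L_0-h')a,\qquad R=hk'+\mathcal L_0k .
$$

Condition (i) has two consequences. First, the coefficient of $y^N$ in $P$ and the coefficient of $y^{N+1}$ in $R$ vanish, since they correspond to total degree $d+2$. Secondly, modulo $y^{N+1}$, the polynomial $P$ is the sum of a function independent of $p$ and a linear form $\ell(p)$ that comes from $Q$. The form $\ell$ is zero unless $e=1$.

*The case $N=0$.* Write $k=k_1y$. The two vanishing coefficients give

$$
(\mathcal L_0-\lambda_j)k_1=0,\qquad k_1+(\mathcal L_0+\lambda_j)a=0.
$$

Both operators are invertible by rational independence. Hence $U=0$, a contradiction.

*The case $N\ge1$.* We first show that $a$ vanishes at $p=0$. If $e=1$, this is the normalisation. If $e\ge2$, then $2\le N+1\le d$, so $h$ has a non-zero coefficient of degree $N+1$. Setting $p=0$ in the coefficient of $y^N$ in $P$ then gives the assertion.

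It follows that $P$ vanishes at $p=0$, so $P\equiv\ell$ modulo $y^{N+1}$. Integrating and substituting into $R$ gives, modulo $y^{N+2}$,

$$
k\equiv ha-y\mathcal L_0a+y\ell,\qquad R\equiv hh'a+h\ell+y\big(\mathcal L_0\ell-\mathcal L_0^2a\big).
$$

The term $h\ell$ does not contribute to the coefficient of $y^{N+1}$, because either $\ell=0$ or $N=d$. That coefficient is therefore a non-zero multiple of $a$, so $a=0$. Then $U=y\ell(p)$, which vanishes by the normalisation. This is again a contradiction.

**Step 3: the pure terms.** We now have $G=\sum_jG_j(y_j,p_j)$. By (A3) and admissibility,

$$
G_j=p_jv_j(y_j)-\tfrac12(\psi_j+\mu_jy_j)p_j^2,
$$

where $\deg v_j\le d+1$ and, by the normalisation, $v_j=O(y_j^2)$. The coefficient of $p_j^3$ in (A1) gives $\mu_j=0$. The coefficient of $p_j^2$ then shows that $v_j'+\psi_jh_j'$ is constant. Hence $v_j=-\psi_j(h_j+\lambda_jy_j)$, which proves (A4).

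**Step 4: removing the remaining solutions.** Suppose that (A1)–(A2) has a non-zero solution for every $\eta$. Then it has a solution that is polynomial in $\eta$ and non-zero at $\eta=0$. Write its $G$-component as $G^0+\eta G^1+\cdots$.

At order zero, $G^0$ satisfies (A1) and (A3), so it has the form (A4). At order one, $G^1$ satisfies an equation of the form (A1), together with

$$
YG^1=\phi^1+\psi^1\cdot p+\sum_jc_jy_j\big(p_j+h_j+\lambda_jy_j\big).
$$

This is (A3) with $\mu_j=c_j$. By (A4), every $c_j$ is zero, so $G^0=0$. Equations (A1)–(A2) then force all the other unknowns to vanish at $\eta=0$, a contradiction.

Thus the system has only the zero solution for some $\eta$ at $\tau=0$, and hence also for all sufficiently small $\tau>0$. ∎

## References

1. B. Munsky, B. Trinh and M. Khammash. Listening to the noise: random fluctuations reveal gene network parameters. *Mol. Syst. Biol.* 5 (2009), 318.
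2. M. Komorowski, M. J. Costa, D. A. Rand and M. P. H. Stumpf. Sensitivity, robustness, and identifiability in stochastic chemical kinetics models. *Proc. Natl. Acad. Sci. USA* 108 (2011), 8645–8650.
3. L. Ljung and T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica* 30 (1994), 265–276.
4. H. Hong, A. Ovchinnikov, G. Pogudin and C. Yap. Global identifiability of differential models. *Comm. Pure Appl. Math.* 73 (2020), 1831–1879.
5. A. Lindquist and G. Picci. *Linear Stochastic Systems*. Springer, 2015.
6. L. Faul, L. Hoessly and P. Xia. Identifiability of SDEs for reaction networks. arXiv:2505.07638.
7. Y. Wang, W. Wang, H. Li, M. Gong and K. Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
8. A. Ceccarelli, A. P. Browning and R. E. Baker. Structural identifiability of partially-observed stochastic processes: from single-particle trajectories to total particle density data. arXiv:2605.13504.
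9. A. P. Browning, D. J. Warne, K. Burrage, R. E. Baker and M. J. Simpson. Identifiability analysis for stochastic differential equation models in systems biology. *J. R. Soc. Interface* 17 (2020), 20200652.
10. A. P. Browning, M. J. Chappell, H. Rahkooy, T. E. Loman and R. E. Baker. Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241.
11. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd edition. Springer, 2012.
12. P. C. Martin, E. D. Siggia and H. A. Rose. Statistical dynamics of classical systems. *Phys. Rev. A* 8 (1973), 423–437.
13. V. N. Smelyanskiy et al. Identification of nonlinear noisy dynamics of an ecosystem from observations of one of its trajectory components. arXiv:physics/0601004.
14. A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2 (2019), 25–75.
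15. A. Balanov, T. Bendory and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
16. R. Connelly. Generic global rigidity. *Discrete Comput. Geom.* 33 (2005), 549–563.
17. S. Cerrai. *Second Order PDE's in Finite and Infinite Dimension*. Lecture Notes in Mathematics 1762, Springer, 2001.
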